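\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{How fast can a supervisory observer zoom in?\\ Bank size versus zooming factor in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A supervisory observer estimates $n$ parameters by running a bank of state observers and repeatedly resampling a shrinking parameter set. We ask how many observers a given zooming factor $\alpha$ requires. The parameter set is a Euclidean ball, and the supervisor is deterministic and reads only the monitoring signals. Up to transients, these signals are assumed to give the Euclidean parameter error within a known factor $K>1$. Let $S=(K-1/K)/2$. For fixed $K$ and $\alpha$ and $n\to\infty$, a static bank needs $(K/\alpha)^{n+o(n)}$ observers to reach the relative margin $\alpha$ with the usual selection criterion, and $(1+2S^2/\alpha^2)^{n/2+o(n)}$ with the best estimate. Both bases are exact. To contract by $\alpha$ per update, the best dynamic policy needs between $(1+S^2/\alpha^2)^{n/2+o(n)}$ and $(1+(S/\alpha+1/K)^2)^{n/2+o(n)}$ observers. The policy behind the upper bound drives the parameter and state errors to zero exponentially. The lower bounds already hold for stable first-order linear plants.
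\end{abstract}

\section{Introduction}
Joint parameter and state estimation can be reduced to state estimation by running one observer for each of several parameter values. Chong, Ne\v{s}i\'c, Postoyan and Kuhlmann \cite{chong} developed this approach for nonlinear systems. Their supervisor filters the output error of each observer into a monitoring signal and selects the observer whose signal is smallest. To save observers, they periodically centre the parameter set at the selected sample and shrink it by a zooming factor $\alpha\in(0,1)$, following an idea from quantized control \cite{liberzon}. They prove that any $\alpha$ yields any prescribed error margin if the bank is large enough.

In quantized control, data-rate theorems relate the speed of zooming to the number of quantization levels \cite{nair}. This paper asks the corresponding question for the multi-observer: what is the best zooming factor that $N$ observers can sustain? The answer is not given by counting cells. An observer returns a real number, and a large monitoring signal excludes parameter values just as a small one does.

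We assume that the parameter lies in a Euclidean ball of $\R^n$ and that each monitoring signal determines the parameter error of its observer within a known factor $K>1$, up to a transient. We consider deterministic supervisors that use no other information about the plant. Put $S=(K-1/K)/2$ and write $N=b^n$. As $n\to\infty$, the smallest sufficient base $b$ is as follows.
\begin{itemize}
\item To reduce the radius by $\alpha$ in one step with the selection criterion of \cite{chong}, $b=K/\alpha$.
\item To do so with an arbitrary estimate, $b^2=1+2(S/\alpha)^2$.
\item To contract by $\alpha$ per update in the long run, $1+(S/\alpha)^2\le b^2\le 1+(S/\alpha+1/K)^2$.
\end{itemize}
We do not determine the last base exactly, but its two bounds are within a factor $1+2\alpha/(K^2-1)$ of each other. For large $K$ the three bases are in the ratio $2:\sqrt2:1$. One factor $\sqrt2$ is gained by using all the monitoring signals. The other is gained by remembering the shape of the remaining parameter set instead of enclosing it in a ball.

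The zoom-in procedure was extended to noisy discrete-time systems in \cite{meijer}, and a policy that adds observers on-line was given in \cite{direct}. Like \cite{chong}, these works give sufficient conditions for convergence up to a margin. The closest quantitative results we know concern search with approximate distances. Cabello and Giannopoulos \cite{cabello} halve a bound on the distance to a target with a net of at most $(5K)^n$ points. For $K\ge4$ they prove a lower bound of roughly $(K/4)^{n-1}$ on the competitive ratio of a search path. Moran and Nesterova \cite{moran} observe that refining a grid around the smallest reported distance converges exponentially. They also express the limiting error under additive noise through Jung's constant; see \cite{filmus} for linear queries. We are not aware of earlier matching or nearly matching bounds on the contraction per batch of $N$ queries.

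We borrow the use of the set of consistent parameters from set-membership estimation \cite{milanese}, and the comparison of its diameter with its radius from \cite{moran}. The dynamic lower bound is a resisting-oracle argument in the tradition of \cite{nemirovski}. The dynamic upper bound rests on a covering estimate for sets of given diameter, which we prove here.

Section \ref{sec:prelim} fixes the notation and Section \ref{sec:prob} defines the problem. Static and dynamic policies are treated in Sections \ref{sec:static} and \ref{sec:dynamic}. Section \ref{sec:example} compares them numerically and Section \ref{sec:concl} concludes. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $B(z,r)$ for the closed Euclidean ball, and $\omega_n=\vol B(0,1)$ in $\R^n$. For $K>1$, let $S(K)=(K-1/K)/2$. Three classical facts will be used.
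\begin{itemize}
\item \emph{Jung's theorem} \cite{gruber}: a set of diameter $D$ lies in a ball of radius $D/\sqrt2$.
\item \emph{The isodiametric inequality} \cite{gruber}: a measurable set of diameter at most $2w$ has volume at most $\omega_nw^n$.
\item \emph{Rogers' theorem} \cite{rogers}: for $n\ge9$ and $R>r$, a ball of radius $R$ can be covered by at most $C_0n^{5/2}(R/r)^n$ balls of radius $r$, where $C_0$ is absolute.
\end{itemize}

\section{Problem formulation}\label{sec:prob}
The plant is
\begin{equation}
\dot x=f(x,p^\star,u),\qquad y=h(x,p^\star),
\end{equation}
where the constant $p^\star\in\Theta=B(0,\Delta)\subset\R^n$ is unknown. As in \cite{chong}, observer $i\in\{1,\dots,N\}$ uses a sample $p_i\in\Theta$ and has a monitoring signal $\mu_i$:
\begin{equation}
\dot{\hat x}_i=\hat f(\hat x_i,p_i,u,y),\qquad
\dot\mu_i=-\lambda\mu_i+|\tilde y_i|_\infty^2 .
\end{equation}
Here $\lambda>0$, $\tilde y_i=h(\hat x_i,p_i)-y$, and solutions exist for all $t\ge0$. At $t=0$ and at every update of the samples, $\mu_i$ is set to zero. The observer states are never reset. Let $\tilde x_i=\hat x_i-x$ and $\tilde p_i=p_i-p^\star$.

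\begin{assum}\label{ass}
There are known constants $K>1$ and $c,\ell,\beta,\Delta_{\tilde x}>0$ with the following properties. Initially $|\tilde x_i(0)|\le\Delta_{\tilde x}$. If $\mu_i$ is reset at time $s$ and there is no update in $(s,t]$, then
\begin{gather}
|\tilde x_i(t)|\le \ell e^{-\beta(t-s)}|\tilde x_i(s)|+\ell|\tilde p_i|,\label{eq:iss}\\
|\tilde p_i|-e_i(t)\le m_i(t)\le K|\tilde p_i|+e_i(t),\label{eq:sandwich}
\end{gather}
where $m_i=\sqrt{\mu_i}/c$ and $e_i(t)=\ell e^{-\beta(t-s)}(|\tilde x_i(s)|+|\tilde p_i|)$. \hfill$\Box$
\end{assum}

We call $m_i$ the \emph{reading} of observer $i$, and we write $S=S(K)$.

\begin{rem}
Assumption \ref{ass} is a quantitative form of \cite[Lemmas 1 and 2]{chong}, restricted to a linear gain and to quadratic bounds on $\mu_i$. Suppose that \eqref{eq:iss} holds, that $h$ is Lipschitz, and that $\int_{t-T_f}^t|\tilde y_i|_\infty^2\ge a|\tilde p_i|^2$ for $t\ge s+T_f$ and some $a>0$. This is the excitation condition of \cite{chong} with a quadratic level. It gives the lower bound in \eqref{eq:sandwich} with $c^2=ae^{-\lambda T_f}$. Minkowski's inequality gives the upper bound for some $K$. In both cases $\beta$ may have to be decreased and $\ell$ increased.
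\end{rem}

A \emph{policy} is a deterministic rule that computes the samples and an estimate $\hat p(t)$ from past and present monitoring signals. It may depend on $n,\alpha,\Delta,\lambda$ and the constants in Assumption \ref{ass}, but not otherwise on the plant or the observers. This is the modular architecture of \cite{chong}. Our lower bounds do not apply to estimators that exploit the form of $f$ and $h$.

Fix $\alpha\in(0,1)$. A \emph{static} policy never updates its samples. It achieves the relative margin $\alpha$ if
\[
\limsup_{t\to\infty}|\hat p(t)-p^\star|\le\alpha\Delta .
\]
A \emph{dynamic} policy chooses a period $T_d>0$. At each $t_k=kT_d$ it computes new samples and $\hat p(t_k)$ from the signals on $[0,t_k)$. It achieves the zooming factor $\alpha$ if
\[
\limsup_{k\to\infty}|\hat p(t_k)-p^\star|^{1/k}\le\alpha .
\]
In both definitions, the inequality must hold for all systems that satisfy Assumption \ref{ass} with the given constants.

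Let $N_{\rm stat}(n)$ and $N_{\rm dyn}(n)$ be the least $N$ for which such a static or dynamic policy exists for every value of $c,\ell,\beta,\Delta_{\tilde x}$. Define $N_{\rm sel}(n)$ in the same way for static policies that use the selection criterion of \cite{chong},
\[
\hat p(t)=p_{\sigma(t)},\qquad \sigma(t)\in\arg\min_i\mu_i(t).
\]
These numbers count observers only. They do not account for the computation needed to place the samples.

\section{Static sampling policies}\label{sec:static}
\subsection{Description}
Both of our policies use the following step. Choose a design constant $\bar K>K$, which leaves room for the transients, and put $\bar S=S(\bar K)$. For a nonempty set $F\subset\Theta$ and $r>0$, define
\[
Z(F,r)=\{z\in\R^n:\operatorname{dist}(z,F)\le r/\bar K,\ |z|^2\le\Delta^2+r^2\}.
\]
Cover $Z(F,r)$ by balls $B(q_i,r)$, $i=1,\dots,N$, each of which meets it. Let the sample $p_i$ be the point of $\Theta$ nearest to $q_i$. Once readings $m_i$ are available, retain
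\begin{equation}\label{eq:update}
F^+=\{p\in F:\ |p_i-p|-\varepsilon\le m_i\le K|p_i-p|+\varepsilon\ \text{ for all } i\},
\end{equation}
where $\varepsilon=(1-K/\bar K)\bar Sr/2$.

\begin{prop}\label{prop:step}
For every $i$, $Z(F,r)\cap B(q_i,r)\subset B(p_i,r)$. Whatever the readings are, $\diam F^+\le2\bar Sr$. \hfill$\Box$
\end{prop}

For comparison, selecting the smallest reading in an $r$-net confines $p^\star$ to a ball of diameter $2Kr$, and $S<K/2$.

Our static policy applies this step once, with $F=\Theta$ and $r=\alpha\Delta/(\sqrt2\bar S)$. It takes the readings at a time $T$ such that $\ell e^{-\beta T}(\Delta_{\tilde x}+2\Delta)\le\varepsilon$. From then on, $\hat p$ is the centre of the smallest ball containing $F^+$.

\subsection{Number of observers}
\begin{thm}\label{thm:static}
In the setting of Section \ref{sec:prob}, for fixed $K>1$ and $\alpha\in(0,1)$,
\[
\lim_{n\to\infty}N_{\rm sel}(n)^{1/n}=\frac K\alpha,\qquad
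\lim_{n\to\infty}N_{\rm stat}(n)^{1/n}=\sqrt{1+\frac{2S^2}{\alpha^2}} .
\]
\end{thm}

The analysis of the zoom-in procedure in \cite{chong} requires $p^\star$ to lie within $\alpha\Delta$ of the selected sample at the first update. The lower bounds in Theorem \ref{thm:static} are proved on systems whose readings are constant up to a common known factor, so they also apply at finite times. Hence, with balls in place of hypercubes, that requirement costs $(K/\alpha)^{n+o(n)}$ observers. Any other scheme that certifies a ball of radius $\alpha\Delta$ at its first update needs at least $N_{\rm stat}(n)$ observers.

\section{Dynamic sampling policies}\label{sec:dynamic}
\subsection{Description}
The factor $2$ in the second limit of Theorem \ref{thm:static} arises because $F^+$ may be shaped like a regular simplex. The radius of such a set is about $\sqrt2$ times half its diameter. A static policy has to pay for this. A dynamic policy can pass $F^+$ to the next update without enclosing it in a ball, provided that arbitrary sets of given diameter can be covered economically.

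\begin{prop}\label{prop:cover}
Let $Z\subset\R^n$ have diameter at most $2w$, let $r>0$, and put $b=\sqrt{1+w^2/r^2}$. Then $Z$ can be covered by at most $9n^2\ln^2(12nb)\,b^n$ balls of radius $r$. \hfill$\Box$
\end{prop}

The standard volume argument \cite{zong} gives the larger base $1+w/r$. In the special case $r=w$, Bourgain and Lindenstrauss \cite{bourgain} have the smaller base $\sqrt{3/2}$. Our main interest is in $r$ small compared with $w$.

Put $\Theta(0)=\Theta$, $\Delta_k=\alpha^k\Delta$ and $r_k=\alpha\Delta_k/\bar S$. The dynamic policy is the following.
\begin{itemize}
\item At $t_k$, place the samples as in Section \ref{sec:static}, with $F=\Theta(k)$ and $r=r_k$. Use the covering from Proposition \ref{prop:cover}, repeating samples if necessary.
\item On $[t_k,t_{k+1})$, let $\hat p$ be any point of $\Theta(k)$, and use any observer for the state estimate.
\item Set $\Theta(k+1)=F^+$, computed from the readings $m_i(t_{k+1}^-)$.
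\end{itemize}

\subsection{Convergence guarantees}
\begin{thm}\label{thm:conv}
Suppose that Assumption \ref{ass} holds. Let $\alpha\in(0,1)$, $\bar K>K$, and
\[
N\ge 9n^2\ln^2(12n\bar b)\,\bar b^{\,n},\qquad
\bar b=\sqrt{1+(\bar S/\alpha+1/\bar K)^2}.
\]
There are $T^\star,M>0$, depending only on $\alpha,\bar K,\Delta$ and the constants in Assumption \ref{ass}, such that the following holds for every $T_d\ge T^\star$. For all $k\ge0$, $t\in[t_k,t_{k+1})$ and $i\in\{1,\dots,N\}$,
\[
|\hat p(t)-p^\star|\le2\Delta\alpha^k,\qquad|\tilde x_i(t)|\le M\alpha^k .
\]
\end{thm}

Thus a fixed bank and a fixed period give convergence with no residual margin. The next theorem limits how much smaller the bank of any other policy can be, whatever its period and memory.

\begin{thm}\label{thm:dyn}
In the setting of Section \ref{sec:prob}, for fixed $K>1$ and $\alpha\in(0,1)$,
\[
\sqrt{1+\frac{S^2}{\alpha^2}}\le\liminf_{n\to\infty}N_{\rm dyn}(n)^{1/n}
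\le\limsup_{n\to\infty}N_{\rm dyn}(n)^{1/n}
\le\sqrt{1+\Big(\frac S\alpha+\frac1K\Big)^2}.
\]
\end{thm}

In terms of the bank size, let $N=\lfloor b^n\rfloor$ with $\sqrt{b^2-1}>S+1/K$. The best zooming factor then lies asymptotically between
\[
\frac{S}{\sqrt{b^2-1}}\qquad\text{and}\qquad\frac{S}{\sqrt{b^2-1}-1/K}.
\]
If $K\ge1+\sqrt2$, then $S/\alpha+1/K<\sqrt2S/\alpha$ for all $\alpha\in(0,1)$. In that range, sustaining the factor $\alpha$ indefinitely takes exponentially fewer observers than reducing the radius by $\alpha$ in a single update.

\section{Illustrative example}\label{sec:example}
Table \ref{tab} evaluates Theorems \ref{thm:static} and \ref{thm:dyn} at $\alpha=0.8$, the zooming factor used in the simulations of \cite{chong}. The entries are asymptotic numbers of observers per parameter, that is, values of $N^{1/n}$. They are not design values for small $n$, where the subexponential factors matter.

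\begin{table}[h]
\centering
\caption{Asymptotic value of $N^{1/n}$ for $\alpha=0.8$, rounded.}\label{tab}
\begin{tabular}{lccc}
\toprule
 & $K=3$ & $K=10$ & $K=30$\\
\midrule
Selection criterion & 3.75 & 12.50 & 37.50\\
Best static policy & 2.56 & 8.81 & 26.51\\
Best dynamic policy, upper bound & 2.24 & 6.37 & 18.79\\
Best dynamic policy, lower bound & 1.94 & 6.27 & 18.76\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}
We have related the size of a multi-observer to its zooming factor, for supervisors that read only monitoring signals with quadratic Euclidean bounds. The exponential base is exact for static banks. For dynamic banks it is determined up to a relative error of $2\alpha/(K^2-1)$.

The exact dynamic base remains open. It would also be useful to place the samples efficiently, since the proof of Proposition \ref{prop:cover} uses a greedy search over an exponentially large net.

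\appendix
\subsection{Proof of Proposition \ref{prop:step}}
In the geometric arguments, $x$ and $y$ denote points of the parameter space. For $x\ne y$ and $\kappa>1$, completing the square gives the ball of Apollonius
\begin{equation}\label{eq:apollo}
\{q:\kappa|q-x|\le|q-y|\}=B\Big(x+\frac\rho\kappa\xi,\rho\Big),\qquad
\xi=\frac{x-y}{|x-y|},\quad\rho=\frac{|x-y|}{2S(\kappa)} .
\end{equation}

Let $z\in Z(F,r)\cap B(q_i,r)$. If $q_i\in\Theta$, the first claim is trivial. Otherwise $p_i=\Delta q_i/|q_i|$, and we put $s=z^Tq_i/|q_i|$. If $s\le\Delta$, then $|z-p_i|\le|z-q_i|\le r$. If $s>\Delta$, then $|z-p_i|^2=|z|^2-2\Delta s+\Delta^2\le r^2$. This proves the first claim.

Suppose that $x,y\in F^+$ and $|x-y|>2\bar Sr$. Label the points so that $|x|\le|y|$, and take $\xi,\rho$ from \eqref{eq:apollo} with $\kappa=\bar K$. Then $\rho>r$ and $x^T\xi\le|x-y|/2=\bar S\rho$. Put
\[
g=(1-1/\bar K)\rho,\qquad s=\max\{r-g,0\},\qquad z=x+s\xi .
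\]
We have $s\le r/\bar K$. If $s>0$, then $2\bar S\rho=(\bar K+1)g$ gives
\[
|z|^2-\Delta^2\le s(s+2\bar S\rho)=(r-g)(r+\bar Kg)=r^2+g(\bar K-1)(r-\rho)\le r^2 .
\]
If $s=0$, then $z=x$. In both cases $z\in Z(F,r)$, so some sample $p_i$ lies in $B(z,r)$.

Since $0\le\rho/\bar K-s\le\rho-r$, the ball $B(z,r)$ is contained in the ball \eqref{eq:apollo}. Hence $\bar K|p_i-x|\le|p_i-y|$. On the other hand, \eqref{eq:update} gives $|p_i-y|\le K|p_i-x|+2\varepsilon$. It follows that $(1-K/\bar K)|p_i-y|\le2\varepsilon$, that is, $|p_i-y|\le\bar Sr$. Then $|x-y|\le2|p_i-y|\le2\bar Sr$, a contradiction. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:static}}
We begin with two lemmas, which are also used for Theorem \ref{thm:dyn}. The first turns a list of approximate distances into a time-invariant plant. It uses McShane's extension formula \cite{mcshane}; a related regularization appears in \cite{cabello}.

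\begin{lem}\label{lem:plant}
Let $1<K_1<K$, and let $(q_j,w_j)$ be a finite or infinite sequence in $\Theta\times\R$. Put $v_1=w_1$, and let $v_j$ be the point nearest to $w_j$ in
\[
I_j=\bigcap_{l<j}\big[v_l-K_1|q_j-q_l|,\ v_l+K_1|q_j-q_l|\big].
\]
These intervals are nonempty. Suppose that $p^\star\in\Theta$ satisfies
\begin{equation}\label{eq:valid}
|q_j-p^\star|\le w_j\le K_1|q_j-p^\star|\qquad\text{for all }j.
\end{equation}
Then there are a stable first-order linear plant with parameter $p^\star$ and linear observers that satisfy Assumption \ref{ass} with
\[
c=\lambda^{-1/2},\quad\ell=1+3K\Delta,\quad\beta=\min\{\lambda/4,1/2\},\quad\Delta_{\tilde x}=1,
\]
and for which the sample $q_j$, used from a reset time $s$, gives the reading
\begin{equation}\label{eq:reading}
(K/K_1)\,v_j\sqrt{1-e^{-\lambda(t-s)}} .
\end{equation}
\end{lem}

\begin{proof}
By induction, $|v_l-v_{l'}|\le K_1|q_l-q_{l'}|$ for $l,l'<j$. The intervals defining $I_j$ therefore meet pairwise, so $I_j\ne\emptyset$.

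Suppose that the $v_l$, $l<j$, satisfy the bounds \eqref{eq:valid}. By the triangle inequality, the left endpoint of $I_j$ is at most $K_1|q_j-p^\star|$ and the right endpoint is at least $|q_j-p^\star|$. Hence $v_j$ satisfies these bounds too. The function
\[
v(p)=\min\Big\{K_1|p-p^\star|,\ \inf_j\big(v_j+K_1|p-q_j|\big)\Big\}
\]
is then $K_1$-Lipschitz, with $v(q_j)=v_j$, $v(p^\star)=0$ and $v(p)\ge|p-p^\star|$.

Put $\kappa=K/K_1$. Choose unit vectors $\zeta_1,\dots,\zeta_J$ such that $\kappa\max_l|\zeta_l^Tp|\ge|p|$ for all $p$. Let $C(p)=\kappa\,(v(p),\zeta_1^Tp,\dots,\zeta_J^Tp)^T$. On $\Theta$ we have $|C(p)|_\infty\le2K\Delta$ and
\[
|p-p'|\le|C(p)-C(p')|_\infty\le K|p-p'|,\qquad|C(p)-C(p^\star)|_\infty=\kappa v(p).
\]
Take the plant $\dot x=-x+u$, $y=C(p^\star)x$, with $u\equiv1$ and $x(0)=1$. Take the observers $\dot{\hat x}_i=-\hat x_i+u$. Then \eqref{eq:iss} holds, and
\[
\tilde y_i(t)=C(p_i)-C(p^\star)+C(p_i)e^{-(t-s)}\tilde x_i(s).
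\]
By Minkowski's inequality,
\[
\Big|m_i(t)-\kappa v(p_i)\sqrt{1-e^{-\lambda(t-s)}}\Big|\le2\sqrt2K\Delta e^{-\beta(t-s)}|\tilde x_i(s)|.
\]
Since $\sqrt{1-a}\ge1-a$ for $a\in[0,1]$, this gives \eqref{eq:sandwich}. With $\hat x_i(0)=1$ it also gives \eqref{eq:reading}.
\end{proof}

Say that $q$ \emph{$\kappa$-separates} $x$ and $y$ if one of the distances $|q-x|$, $|q-y|$ exceeds $\kappa$ times the other.

\begin{lem}\label{lem:cap}
Let $\Sigma$ be a sphere of radius $a$ in a $d$-dimensional affine subspace of $\R^n$, with $d\ge2$, and let $q\in\R^n$.
\begin{enumerate}
\item If $z$ is uniform on $\Sigma$ and $\rho<a$, then $\Pr(|z-q|\le\rho)\le\frac12(\rho/a)^{d-1}$.
\item If two points of $\Sigma$ at distance $2\theta a>0$ undergo a uniformly random rotation of $\Sigma$, then $q$ $\kappa$-separates them with probability at most $(1+S(\kappa)^2/\theta^2)^{-(d-1)/2}$.
\end{enumerate}
\end{lem}

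\begin{proof}
Centre $\Sigma$ at the origin. For the first claim we may project $q$ onto the subspace, and we may assume $q\neq0$. If $|z-q|\le\rho$, then $z^Tq>0$ and the component of $z$ orthogonal to $q$ has norm at most $\rho$. Conditionally on $z^Tq>0$, this component has a radially increasing density on a $(d-1)$-dimensional ball of radius $a$. This gives the bound.

For the second claim, $\rho=\theta a/S(\kappa)$ in \eqref{eq:apollo} and $x^T\xi=S(\kappa)\rho$. The centre of each of the two Apollonius balls therefore has squared norm
\[
a^2+2S(\kappa)\rho^2/\kappa+\rho^2/\kappa^2=a^2+\rho^2 .
\]
Apply the first claim to each centre, on the sphere of radius $\sqrt{a^2+\rho^2}$, and add.
\end{proof}

\emph{Upper bounds.} Cover $\Theta$ by balls of radius $\alpha\Delta/K$ and project their centres onto $\Theta$. The resulting balls still cover $\Theta$. By \eqref{eq:sandwich}, the selected sample satisfies $|p_\sigma-p^\star|\le\alpha\Delta+2\max_ie_i(t)$. Rogers' theorem gives $\limsup N_{\rm sel}^{1/n}\le K/\alpha$.

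For the policy of Section \ref{sec:static}, the choice of $T$ ensures $p^\star\in F^+$. Proposition \ref{prop:step} gives $\diam F^+\le\sqrt2\alpha\Delta$, so $|\hat p-p^\star|\le\alpha\Delta$ by Jung's theorem. Since $Z(\Theta,r)\subset B(0,\sqrt{\Delta^2+r^2})$, at most $C_0n^{5/2}(1+2\bar S^2/\alpha^2)^{n/2}$ observers are needed for $n\ge9$. Let $n\to\infty$ and then $\bar K\downarrow K$.

\emph{Lower bound on $N_{\rm stat}$.} Fix $1<K_1<K$, $\alpha<\alpha_1<1$, and a static policy for the constants of Lemma \ref{lem:plant}. Inscribe a regular simplex $x_1,\dots,x_n$ of circumradius $\alpha_1\Delta$ in a hyperplane section of $\partial\Theta$. Its edges have length $2\theta\Delta$, where $\theta^2=n\alpha_1^2/(2(n-1))$. Suppose that
\[
Nn^2<\big(1+S(K_1)^2/\theta^2\big)^{(n-1)/2}.
\]
By Lemma \ref{lem:cap} and a union bound, the simplex can be rotated so that no sample $K_1$-separates two vertices.

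The numbers $w_i=\max_l|p_i-x_l|$ then satisfy \eqref{eq:valid} with $q_i=p_i$ and with any vertex as $p^\star$. Lemma \ref{lem:plant} gives $n$ systems, one for each vertex, with identical readings. At every time, their common estimate is at distance at least $\alpha_1\Delta$ from some vertex. The policy therefore fails on one of these systems. Letting $n\to\infty$, and then $K_1\uparrow K$ and $\alpha_1\downarrow\alpha$, proves the bound.

\emph{Lower bound on $N_{\rm sel}$.} Fix $1<K_2<K_1<K$ and put $\gamma=\alpha\Delta K_1/K_2$. Consider samples that achieve the margin $\alpha$ with the selection criterion. Every point of $\Theta$ is then within $\alpha\Delta$ of a sample. Call $x\in\Theta$ \emph{remote} if all samples are farther than $\alpha\Delta/K_2$ from it.

Let $x$ be remote and let $q$ be a sample with $|q-x|\le\gamma$. Apply Lemma \ref{lem:plant} with $p^\star=x$, $q_i=p_i$ and
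\[
w_i=\min\{K_1|p_i-x|,\ |q-x|+|p_i-q|\}.
\]
These values are $K_1$-Lipschitz in $p_i$, so $v_i=w_i$. Their minimum is attained only at $q$. Thus $q$ is selected at all positive times, which forces $|q-x|\le\alpha\Delta$.

Divide half of a great circle of $\partial\Theta$ into $J$ arcs of length at most $\gamma-\alpha\Delta$, with $J$ independent of $n$. Suppose that $(J+1)N<(K_2/\alpha)^{n-1}$. By Lemma \ref{lem:cap}, some rotation makes all $J+1$ division points remote. Take a sample within $\alpha\Delta$ of the first point. By the previous paragraph and induction, it is within $\alpha\Delta$ of all of them. This is impossible, because the first and last points are $2\Delta$ apart. Hence $N\ge(K_2/\alpha)^{n-1}/(J+1)$, and we let $n\to\infty$ and then $K_2\uparrow K$. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:cover}}
Put $\rho_0=nr/(n+1)$, $L=\ln(12nb)$ and $G=8nLb^n$. We first show that every nonempty finite set $Y\subset Z$ has at least $\#Y/G$ points in some ball of radius $\rho_0$.

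Let $k$ be the largest number of points of $Y$ in such a ball. We may assume $k<\#Y$, which implies $\rho_0<2w$. Define
\[
d(z)=\min\{\rho:\#(Y\cap B(z,\rho))\ge k+1\}.
\]
The function $d$ is $1$-Lipschitz and $d>\rho_0$. With $R=3nw$, we estimate
\[
I=\int_{\{d\le2R\}}d(z)^{-n}\,dz
\]
from both sides.

\emph{Upper estimate.} Let $d(z)\le\rho$, and let $z'$ be the projection of $z$ onto the convex hull of $Y$. For $y\in Y$ we have $|y-z'|^2\le|y-z|^2-|z-z'|^2$. Therefore $\rho_0^2<d(z')^2\le\rho^2-|z-z'|^2$. By the Cauchy--Schwarz inequality,
\[
\diam\{d\le\rho\}\le2w+2\sqrt{\rho^2-\rho_0^2}\le2b_0\rho,\qquad
b_0=\sqrt{1+w^2/\rho_0^2}\le(1+1/n)b .
\]
The isodiametric inequality gives $\vol\{d\le\rho\}\le e\,\omega_nb^n\rho^n$. Since $2R/\rho_0\le12nb$,
\begin{align}
I&=(2R)^{-n}\vol\{d\le2R\}+n\int_{\rho_0}^{2R}\rho^{-n-1}\vol\{d\le\rho\}\,d\rho\nonumber\\
&\le e\,\omega_nb^n(1+nL).\label{eq:Iup}
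\end{align}

\emph{Lower estimate.} For $y\in Y$ let $V_y=\{z:|z-y|<d(z)\le2R\}$. Each $z$ belongs to at most $k$ of these sets. We claim that
\begin{equation}\label{eq:half}
\int_{V_y}d(z)^{-n}\,dz\ge\omega_n/2 .
\end{equation}
Use polar coordinates about $y$. It suffices to show, for each unit vector $\xi$, that the integral of $nt^{n-1}d(y+t\xi)^{-n}$ over $\{t\geq0:y+t\xi\in V_y\}$ is at least $1/2$. Let $\tau\in(0,\infty]$ be the first $t$ with $d(y+t\xi)=t$, where $\tau=\infty$ if there is none.

If $\tau\le R$, then $t<d(y+t\xi)\le2\tau-t\le2R$ for $t<\tau$. With the substitution $s=t/(2\tau-t)$, the integral is at least
\[
\int_0^\tau\frac{nt^{n-1}}{(2\tau-t)^n}\,dt=\int_0^1\frac{ns^{n-1}}{1+s}\,ds\ge\frac12 .
\]
If $\tau>R$, then $t<d(y+t\xi)\le R+2w\le2R$ for $t\le R$, because $Y\subset B(y,2w)$. The integral is then at least $(R/(R+2w))^n\ge e^{-2/3}>1/2$. This proves \eqref{eq:half}.

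Summing \eqref{eq:half} over $y$ gives $kI\ge\omega_n\#Y/2$. Together with \eqref{eq:Iup} and $L\ge\ln12$, this yields $\#Y\le2e(1+nL)b^nk\le Gk$, as required.

Now let $X$ be a maximal $r/(n+1)$-separated subset of $Z$. Comparing volumes gives $\#X\le(1+2(n+1)w/r)^n\le e^{nL}$. Repeatedly choose a ball of radius $\rho_0$ that contains at least a fraction $1/G$ of the uncovered points of $X$. After at most $GnL+1\le9n^2L^2b^n$ steps, no point is left. The concentric balls of radius $r$ cover $Z$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:conv}}
Put $\Lambda=2+2/\bar S$ and $E=\max\{2\ell\Lambda/\alpha,\ \Delta_{\tilde x}/\Delta\}$. Choose $T^\star$ such that
\[
\ell e^{-\beta T^\star}\le\alpha/2,\qquad
\ell e^{-\beta T^\star}(E+\Lambda)\le(1-K/\bar K)\alpha/2 .
\]
We prove by induction that
\begin{equation}\label{eq:ind}
p^\star\in\Theta(k),\qquad\diam\Theta(k)\le2\Delta_k,\qquad|\tilde x_i(t_k)|\le E\Delta_k\ \text{ for all }i .
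\end{equation}
This is clear for $k=0$. Assume it for $k$. The set $Z(\Theta(k),r_k)$ has diameter at most $2w$, where $w=\Delta_k+r_k/\bar K$. As $w/r_k=\bar S/\alpha+1/\bar K$, Proposition \ref{prop:cover} shows that $N$ samples suffice.

By Proposition \ref{prop:step}, each sample is within $r_k$ of $Z(\Theta(k),r_k)$. Hence $|\tilde p_i|\le2\Delta_k+2r_k\le\Lambda\Delta_k$, and
\[
e_i(t_{k+1}^-)\le\ell e^{-\beta T_d}(E+\Lambda)\Delta_k\le(1-K/\bar K)\bar Sr_k/2 .
\]
The right-hand side is the tolerance in \eqref{eq:update}, so $p^\star\in\Theta(k+1)$. Proposition \ref{prop:step} gives $\diam\Theta(k+1)\le2\bar Sr_k=2\Delta_{k+1}$. Finally, \eqref{eq:iss} gives
\[
|\tilde x_i(t_{k+1})|\le(\alpha E/2+\ell\Lambda)\Delta_k\le E\Delta_{k+1}.
\]
This proves \eqref{eq:ind}, and with it the bound on $\hat p$. Between updates, \eqref{eq:iss} gives the bound on $\tilde x_i$ with $M=\ell(E+\Lambda)\Delta$. \hfill$\Box$

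\subsection{Proof of Theorem \ref{thm:dyn}}
The upper bound follows from Theorem \ref{thm:conv} by letting $n\to\infty$ and then $\bar K\downarrow K$.

For the lower bound, fix $1<K_2<K_1<K$ and $\alpha<\alpha_1<1$, and put $\eta=(K_1-K_2)/(K_1+1)$. Choose an integer $H$, independent of $n$, such that
\[
\vartheta:=\eta\alpha_1^H/(2K_2)>\alpha^H .
\]
Let $n>H$, and suppose that
\begin{equation}\label{eq:small}
H(N+1)\delta<1,\qquad\text{where }\ \delta=\big(1+S(K_2)^2/\alpha_1^2\big)^{-(n-H)/2}.
\end{equation}
Consider any dynamic policy with $N$ observers, designed for the constants of Lemma \ref{lem:plant}. We show that it does not achieve the factor $\alpha$.

We simulate the policy. Each sample is assigned a number $w$, and the policy is fed the corresponding reading \eqref{eq:reading}. This is causal, because $v_j$ depends only on the pairs $(q_l,w_l)$ with $l\le j$. The updates are grouped into blocks of length $H$. At the start of each block we have a ball $B(z_0,2a_0)\subset\Theta$, every point of which satisfies \eqref{eq:valid} for the numbers assigned so far. Initially this ball is $\Theta$.

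\emph{Construction of a block.} For an orthonormal family $\xi_0,\dots,\xi_H$, define
\[
a_j=\alpha_1^ja_0,\qquad z_{j+1}=z_j+a_j\sqrt{1-\alpha_1^2}\,\xi_j\quad(0\le j<H),\qquad x=z_H+a_H\xi_H .
\]
For $j<H$, let $y_j=2z_{j+1}-x$. By orthogonality,
\begin{equation}\label{eq:pair}
|x-z_j|=|y_j-z_j|=a_j,\qquad|x-y_j|=2\alpha_1a_j .
\end{equation}
At update $j\in\{0,\dots,H-1\}$ of the block, the policy announces $N+1$ points: its samples and its estimate. Call such a point \emph{bad} if it $K_2$-separates $x$ and $y_j$. To a sample $q$ we assign
\[
w=(K_2+\eta)s_j(q),\qquad s_j(q)^2=\frac{2\big(|q-z_{j+1}|^2+a_{j+1}^2\big)}{1+K_2^2}.
\]
This number involves only $\xi_0,\dots,\xi_j$.

Start with a uniformly random orthonormal family, and fix its vectors one at a time. When the points of update $j$ are announced, only $\xi_0,\dots,\xi_{j-1}$ have been fixed. The conditional law of $(x-z_j,y_j-z_j)$ is invariant under rotations of their orthogonal complement, whose dimension is at least $n-H+1$. By \eqref{eq:pair} and Lemma \ref{lem:cap}, each new point is bad with conditional probability at most $\delta$.

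The conditional probability that some point announced so far in the block is bad thus grows by at most $(N+1)\delta$. Fix $\xi_j$ at a value that does not increase this probability, and supply the readings. After the last update, fix $\xi_H$ in the same way. The probability is now $0$ or $1$, and it is less than $1$ by \eqref{eq:small}. Hence no announced point is bad.

Let $q$ be announced at update $j$, and write $s=s_j(q)$, so that $s\ge a_H/K_2$. The parallelogram law gives $|q-x|^2+|q-y_j|^2=(1+K_2^2)s^2$. Since $q$ is not bad, $s\le|q-x|\le K_2s$. Therefore
\begin{equation}\label{eq:ball}
(1-\eta)s\le|q-p|\le(K_2+\eta)s\qquad\text{for all }p\in B(x,\eta a_H/K_2).
\end{equation}
Because $K_1(1-\eta)=K_2+\eta$, every point of this ball satisfies \eqref{eq:valid} for the numbers assigned in the block. The ball is contained in $B(z_0,2a_0)$ and has radius $2\vartheta a_0$. We use it to start the next block.

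\emph{Conclusion.} The nested balls have a common point $p^\star$, which satisfies \eqref{eq:valid} for the whole sequence. Lemma \ref{lem:plant} provides a single system with this parameter. By induction on $k$, the policy behaves on that system exactly as in the simulation. By \eqref{eq:ball}, applied to the estimates,
\[
|\hat p(t_k)-p^\star|\ge\frac{(1-\eta)\alpha_1^H\Delta}{2K_2}\,\vartheta^{\lfloor k/H\rfloor}\qquad\text{for all }k\ge0 .
\]
Thus $\liminf_k|\hat p(t_k)-p^\star|^{1/k}\ge\vartheta^{1/H}>\alpha$, and the policy fails.

It follows that $N_{\rm dyn}(n)+1\ge1/(H\delta)$ for all $n>H$. Let $n\to\infty$, and then $K_2\uparrow K$ and $\alpha_1\downarrow\alpha$. \hfill$\Box$

\end{document}
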